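# Sharp Limits of Rate Double Robustness under Poisson and Diffuse Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying (2024) expressed the mean outcome under a continuous-time stochastic treatment regime through a g-computation process and an inverse probability weighting process, and conjectured that rate doubly robust estimation is possible. We determine how far this holds for two classes of regimes. The outcome is bounded, true and fitted weights lie in $[\theta,4]$ with $0<\theta\le1/4$, and the two processes are fitted with errors $\varepsilon_H,\varepsilon_Q$ in a time-uniform $L^p$ norm, $2\le p\le\infty$. Suppose the regime is compound Poisson with $\lambda\ge\theta$ expected doses, the weights come from dose intensities, and the fitted outcome process has a natural predictable form. Then the minimax error is of order

$$n^{-1/2}+\min\Big\{\varepsilon_H,\ \varepsilon_Q,\ \big(\sqrt{\lambda/\theta}+1/\theta\big)\varepsilon_H\varepsilon_Q\Big\}.$$

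Thus a product rate holds for arbitrary càdlàg confounders, with no rate condition in total variation. For diffuse regimes, such as Wiener measure, the same formula holds with $\lambda=\infty$, and no estimator has a product rate. For each diffuse regime and each $\gamma\in(0,1/2)$, we construct a fixed model, with all weights within $0.001$ of one, in which both processes are uniformly estimable at rate $n^{-\gamma}$ and the causal mean is estimable no faster.

**Keywords:** Causal Inference; Continuous Time; Double Robustness; Minimax Lower Bound; Stochastic Intervention.

## 1. Introduction

In a functional longitudinal study, treatment and confounders respond to each other continuously. Ying (2024) developed an identification framework for such studies under a user-specified law $\mathbb G$ for the treatment path. Its examples of $\mathbb G$ include point processes and Wiener measure. The framework has two nuisance parameters, a g-computation process $H$ and an inverse probability weighting (IPW) process $Q$, and a formula that is unbiased when either is correct. The paper closes by conjecturing that rate double robustness, in the sense of Smucler et al. (2019), is also attainable. The estimation error would then be of order $n^{-1/2}$ plus the product of the two nuisance errors.

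For a single treatment decision, the product rate is attainable and optimal. Balakrishnan et al. (2023) introduced the structure-agnostic framework for such statements, in which only the errors of the nuisance fits are known. Lower bounds for treatment effects and other linear functionals appear in Bonvini et al. (2024) and Jin and Syrgkanis (2025).

In continuous time, the remainder is an integral of one error process against the increments of the other (see, for example, Wang et al., 2022). The closest work to ours is Ying (2023). It explains that the usual argument requires convergence in total variation, assumes directly that the integral is negligible, and raises the question of sufficient conditions. Debiased estimators for point process treatments have been developed by Rytgaard et al. (2022), and for stochastic interventions on a treatment time by Martinussen et al. (2026) and Zhao et al. (2026). To our knowledge, the dependence of the best attainable error on the stochastic regime has not been determined.

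We show that two quantities govern it. One is the number $\lambda$ of random decisions that the regime makes. The other is the *smallest* weight $\theta$, although positivity conditions ordinarily restrict only the largest. When $\lambda<\infty$ and $\theta>0$, the integral remainder is bounded by a product of time-uniform $L^2$ errors, and we find the optimal multiplier up to a universal constant. When the regime randomizes on every time interval, no estimator improves in order on the better of g-computation and weighting. This is so even if the observed law is very close to the target law. In these norms, the conjecture therefore holds for compound Poisson regimes under two-sided positivity and fails for Wiener measure.

## 2. Estimation in Functional Longitudinal Studies

We observe $n$ independent trajectories on $[0,1]$ with law $\mathbb P$.

- The treatment $A$ is real valued and càdlàg, with $A(0)=0$. The confounder $L$ is càdlàg with values in a Polish space. Bars denote histories.
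- The outcome $Y\in[-1,1]$ is a function of $L(1)$.
- $(\mathscr F_t)$ is the completed right-continuous filtration of $(A,L)$.
- For a process $X$, we write $\|X\|_{*,p}=\|\sup_t|X(t)|\,\|_{L^p(\mathbb P)}$. The case $p=2$ is the $L^2$ supremum norm of Ying (2023).
- The letters $c,C$ denote positive universal constants.

We consider two classes of regimes, both starting at zero.

**Example 1 (Poisson regimes)** *The regime $\mathbb G$ is compound Poisson with Lévy measure $\Lambda$ of total mass $\lambda\in(0,\infty)$. We call the jumps of $A$ doses.*

**Example 2 (Diffuse regimes)** *For all $s<t$, the $\mathbb G$-conditional law of $\bar A(t)$ given $\bar A(s)$ is almost surely atomless. We set $\lambda=\infty$.*

Every Lévy process with a Gaussian part or an infinite Lévy measure is diffuse, since its increments are atomless (Sato, 1999, Theorem 27.4). Up to a deterministic drift, the two classes thus cover all nondeterministic Lévy processes. Integrated Brownian motion, whose paths are differentiable, is also diffuse.

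### 2.1. Assumptions

For a partition $\Delta=\{0=t_0<\dots<t_k=1\}$, Ying (2024) defines the discretized g-formula

$$\mathbb P_{\Delta,\mathbb G}(\mathrm d\bar a\,\mathrm d\bar l)=\prod_{i=0}^k\mathbb P\{\mathrm d\bar l(t_i)\mid\bar a(t_i),\bar l(t_{i-1})\}\,\mathbb G\{\mathrm d\bar a(t_i)\mid\bar a(t_{i-1})\}.$$

Fix $\theta\in(0,1/4]$.

**Assumption 1 (Intervenability and two-sided positivity)** *As the mesh tends to zero, $\mathbb P_{\Delta,\mathbb G}$ converges in total variation to a law $\mathbb P_{\mathbb G}$ with $\theta\le \mathrm d\mathbb P_{\mathbb G}/\mathrm d\mathbb P\le4$.*

The estimand is $\psi(\mathbb P)=\mathbb E_{\mathbb G}(Y)$. Define

$$Q(t)=\mathbb E\Big(\frac{\mathrm d\mathbb P_{\mathbb G}}{\mathrm d\mathbb P}\,\Big|\,\mathscr F_t\Big),\qquad V(t)=\mathbb E_{\mathbb G}(Y\mid\mathscr F_t),\qquad H(t)=\mathbb E_{\mathbb G}\{Y\mid\mathscr F_{t-},A(t)\}.$$

We take $Q$ and $V$ càdlàg. For $t>0$ we use the version $H(t)=h(t,\Delta A(t))$, where $h(t,0)=V(t-)$. For $x\neq0$, $h(t,x)$ is the predictable conditional mean of $V(t)$ at a jump of size $x$ (Jacod and Shiryaev, 2003, Section III.3c). Since $A(0)$ is fixed, baseline covariates precede treatment, and we put $H(0)=\mathbb E_{\mathbb G}\{Y\mid L(0)\}$. The intervention preserves the law of $L(0)$, so

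$$\psi=\mathbb E\{H(0)\}=\mathbb E\{Q(1)Y\}.\tag{1}$$

The next assumption is imposed only for Poisson regimes. It is the usual form of continuous-time weights (Røysland, 2011; Rytgaard et al., 2022).

**Assumption 2 (Dose intensity)** *The jump measure $\mu$ of $A$ has $\mathbb P$-compensator $\mu^\pi(\mathrm dt,\mathrm dx)=\pi(t,x)\Lambda(\mathrm dx)\mathrm dt$, with $\pi>0$ predictable. Moreover $Q=Q^\pi$, where, with $T$ ranging over dose times,*

$$Q^\pi(t)=\prod_{T\le t}\frac1{\pi(T,\Delta A(T))}\,\exp\Big[\int_0^t\!\!\int\{\pi(v,x)-1\}\Lambda(\mathrm dx)\mathrm dv\Big].$$

Let $\mathcal P(\mathbb G,\theta)$ be the set of laws satisfying the applicable assumptions.

**Definition 1 (Pilot)** *A pilot is a pair $(\hat H,\hat Q)$ of adapted processes, given as known functions of a trajectory, with $|\hat H|\le1$ and $\theta\le\hat Q\le4$. For a Poisson regime we also require $\hat Q=Q^{\hat\pi}$ for a predictable $\hat\pi>0$, and $\hat H(t)=\hat h(t,\Delta A(t))$ for $t>0$. Here $\hat h$ is predictable, $|\hat h|\le1$, and $\hat h(\cdot,0)$ is left-continuous.*

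One should think of a pilot as fitted on a separate sample. Throughout, let

$$\kappa=\sqrt{\lambda/\theta}+1/\theta .$$

### 2.2. A product bound for Poisson regimes

For point process treatments, we use the doubly robust estimating function

$$\Xi(\hat H,\hat Q)=\hat Q(1)Y-\int\hat f\,\mathrm d(\mu-\mu^{\hat\pi}),\qquad \hat f(t,x)=\hat Q(t-)\Big\{\frac{\hat h(t,x)}{\hat\pi(t,x)}-\hat h(t,0)\Big\}.$$

The integral is pathwise, so no limit over partitions is needed.

**Theorem 1 (Product bound)** *Let $\mathbb G$ be a Poisson regime and let Assumptions 1 and 2 hold. Every pilot with $\|\hat H-H\|_{*,2}\le\varepsilon_H$ and $\|\hat Q-Q\|_{*,2}\le\varepsilon_Q$ satisfies*

$$|\mathbb E\,\Xi(\hat H,\hat Q)-\psi|\le C\kappa\,\varepsilon_H\varepsilon_Q,\qquad \|\Xi(\hat H,\hat Q)-\Xi(H,Q)\|_2\le C\kappa(\varepsilon_H+\varepsilon_Q).$$

*In addition, $\|\Xi(H,Q)\|_2\le8$.*

Fix $\mathbb P$, $\lambda$ and $\theta$. Suppose an independently fitted pilot has errors $o_P(1)$ whose product is $o_P(n^{-1/2})$. By Theorem 1 and Chebyshev's inequality, the sample means of $\Xi(\hat H,\hat Q)$ and $\Xi(H,Q)$ differ by $o_P(n^{-1/2})$. The estimator is therefore asymptotically normal, and a separate condition on the integral remainder, such as Assumption 5 of Ying (2023), is unnecessary in this setting.

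### 2.3. The minimax rate

**Definition 2 (Structure-agnostic risk)** *Let*

$$\mathcal R_{n,p}(\varepsilon_H,\varepsilon_Q)=\sup_{(\hat H,\hat Q)}\ \inf_{\hat\psi}\ \sup_{\mathbb P}\ \mathbb E|\hat\psi-\psi(\mathbb P)|.$$

*The first supremum is over pilots. The last is over $\mathbb P\in\mathcal P(\mathbb G,\theta)$ with $\|\hat H-H\|_{*,p}\le\varepsilon_H$ and $\|\hat Q-Q\|_{*,p}\le\varepsilon_Q$. The estimator may use the sample, the pilot, $\mathbb G$, $\theta$ and the error bounds.*

**Theorem 2 (Minimax rate)** *Let $\mathbb G$ be a Poisson regime with $\lambda\ge\theta$, or a diffuse regime. For all $n\ge1$, $p\in[2,\infty]$ and $\varepsilon_H,\varepsilon_Q\in(0,1]$,*

$$c\ \le\ \frac{\mathcal R_{n,p}(\varepsilon_H,\varepsilon_Q)}{n^{-1/2}+\min\{\varepsilon_H,\ \varepsilon_Q,\ \kappa\varepsilon_H\varepsilon_Q\}}\ \le\ C.$$

With equal errors $\varepsilon$, root-$n$ estimation is thus possible exactly when $\varepsilon=O(n^{-1/2}\vee\kappa^{-1/2}n^{-1/4})$. The lower bound rests on the following family, in which every confounder is measured.

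**Proposition 1 (A hard family)** *Under the conditions of Theorem 2, there is an integer $K$ such that, for every $D\ge1$, there are laws $\mathbb P_0,\dots,\mathbb P_D\in\mathcal P(\mathbb G,\theta)$ with these properties.*

1. *The processes $(H_0,Q_0)$ of $\mathbb P_0$ form a pilot whose $\|\cdot\|_{*,\infty}$ errors under every $\mathbb P_j$ are at most $\varepsilon_H$ and $\varepsilon_Q$.*
2. *$\psi(\mathbb P_j)=0$ for $j\ge1$, while $\psi(\mathbb P_0)\ge c\min\{\varepsilon_H,\varepsilon_Q,\kappa\varepsilon_H\varepsilon_Q\}$.*
3. *For every $n$, the total variation distance between $\mathbb P_0^n$ and $D^{-1}\sum_{j\ge1}\mathbb P_j^n$ is at most $\frac12(2^{Kn}/D)^{1/2}$.*
4. *Each law comes from a potential outcome model that satisfies Assumptions 1–4 of Ying (2024) and has $\psi=\int\mathbb E(Y_{\bar a})\mathbb G(\mathrm d\bar a)$.*

The construction explains the form of $\kappa$. Perturb each of $m^2$ random decisions by $\varepsilon_Q/m$. The weight errors have random signs and accumulate only to order $\varepsilon_Q$. The biases have a common sign and add up to order $m\varepsilon_H\varepsilon_Q$. Next, perturb the probability of a rare dose so as to cancel the accumulated weight error among those who do not receive it. Recipients have weight of order $\theta$, so the perturbation barely registers in $Q$. About $1/\theta$ such resets fit. Dividing $\lambda$ decisions among that many rounds gives $\sqrt{\lambda/\theta}$.

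The failure for diffuse regimes persists when the nuisance processes must be learned in a model that does not change with $n$.

**Theorem 3 (A fixed model)** *Let $\mathbb G$ be diffuse and $\gamma\in(0,1/2)$. There is a countable model $\mathcal M\subset\mathcal P(\mathbb G,1/4)$, whose laws satisfy property 4 above and $|Q-1|\le0.001$, such that for every $n$:*

1. *Some estimators of $H$ and $Q$ have $\|\cdot\|_{*,\infty}$ errors at most $2n^{-\gamma}$ with probability at least $1-16\cdot2^{-n/2}$, uniformly over $\mathcal M$.*
2. *$cn^{-\gamma}\le\inf_{\hat\psi}\sup_{\mathbb P\in\mathcal M}\mathbb E|\hat\psi-\psi(\mathbb P)|\le Cn^{-\gamma}$.*

## 3. Discussion

Point process regimes and diffuse regimes share an identification formula, but they need very different nuisance accuracy. For a Poisson regime with fixed $\lambda$ and $\theta$, errors $o_P(n^{-1/4})$ suffice for root-$n$ inference. For Wiener measure, even uniform errors of order $n^{-0.49}$ need not permit root-$n$ estimation. Neither finding conflicts with unbiasedness when one process is exactly correct.

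The conjecture of Ying (2024) does not specify a norm, and our answer concerns time-uniform $L^p$ norms. Stronger norms or structural assumptions may restore a product rate for diffuse regimes. The two-sided bound on the weights is a real restriction in Theorem 1, and Theorem 2 shows that its lower half cannot be removed. Finally, our upper bound chooses among three estimators using the error bounds. We have not studied adaptation to unknown errors, or sharpness when $\lambda<\theta$.

## Appendix A. Proofs

### A.1. Two lemmas

In Sections A.1 and A.2 the conditions of Theorem 1 hold. Sums run over dose times $T$. Inside a sum, processes are evaluated at $T$, and the subscript $-$ denotes a left limit. Put

$$\rho=Q/\hat Q,\qquad d=\hat Q-Q,\qquad w(t)=\sup_{v\le t}|d(v)|,$$

$$r=Q/Q_-=1/\pi,\qquad s=\rho/\rho_-=\hat\pi/\pi,\qquad z=s-1,\qquad\chi(x)=(x-1)^2/x.$$

The process $\rho$ is the stochastic exponential of $\int z\,\mathrm d(\mu-\mu^\pi)$ and lies in $[\theta/4,4/\theta]$. It is therefore a martingale, and

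$$\mathbb E\sum(\Delta\rho)^2=\mathbb E\{\rho(1)-1\}^2\le\varepsilon_Q^2/\theta^2.\tag{2}$$

For nonnegative variables $a_T$, let $[a]$ be the least constant bounding $\mathbb E(\sum_{T>\sigma}a_T\mid\mathscr F_\sigma)$ for all stopping times $\sigma$. Let $W$ be any nonnegative, nondecreasing, adapted càdlàg process. Part (i) below is the classical martingale form of Carleson's embedding.

**Lemma 1** *(i) $\mathbb E\sum W_-a\le[a]\,\mathbb EW(1)$. If $a_T\le b$ for a constant $b$, then $\mathbb E\sum Wa\le([a]+b)\,\mathbb EW(1)$.*

*(ii) The following bounds hold:*

$$[r]\le\lambda,\qquad[\chi(r)]\le\frac4\theta,\qquad[1]\le2\lambda+\frac8\theta,\qquad[\,|r-1|\,]\le2\sqrt{\lambda/\theta},$$

$$[(\Delta Q)^2]\le16,\qquad[\chi(s)1\{\rho_-<1/2\}]\le\frac2\theta,\qquad\Big[\frac{(\Delta\rho)^2}{(1+\rho)(1+\rho_-)^2}\Big]\le1.$$

**Proof.** (i) Let $\sigma_v=\inf\{t:W(t)>v\}$. Then $W(T-)>v$ implies $T>\sigma_v$, and $W(T)>v$ implies $T\ge\sigma_v$. Also $\sigma_v$ is finite only if $W(1)>v$. Condition on $\mathscr F_{\sigma_v}$ and integrate over $v>0$.

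(ii) The bound on $[r]$ is the compensation formula. For a bounded martingale $X$ and a smooth convex $\phi$, Itô's formula gives

$$\mathbb E\Big(\sum_{T>\sigma}\{\phi(X)-\phi(X_-)-\phi'(X_-)\Delta X\}\,\Big|\,\mathscr F_\sigma\Big)\le\mathbb E\{\phi(X(1))\mid\mathscr F_\sigma\}-\phi(X(\sigma)).$$

Take $\phi(X)=1/Q$, $Q^2$, $1/\rho$ and $1/(1+\rho)$ in turn. The summands are $\chi(r)/Q_-$, $(\Delta Q)^2$, $\chi(s)/\rho_-$ and the last expression in the lemma. This proves four more bounds. The remaining two follow from $1\le2r+2\chi(r)$, and from $|r-1|=\sqrt{r\chi(r)}$ with the Cauchy–Schwarz inequality. ∎

In particular, the expected number of doses is finite. Since $r$ and $s$ are bounded, the integrals against $\mu$, $\mu^\pi$ and $\mu^{\hat\pi}=s\mu^\pi$ used below are integrable.

**Lemma 2** *$\mathbb E\sum\big(W\hat Q+W_-|\Delta\hat Q|\big)|z|\le C\kappa\,\varepsilon_Q\|W(1)\|_2$.*

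**Proof.** *Step 1.* We first show that

$$\mathbb E\sum W_-|\Delta\hat Q||z|\le C\theta^{-1}\varepsilon_Q\|W(1)\|_2.\tag{3}$$

Let $\rho^\vee=\max(\rho,\rho_-)$ and $y=|\Delta\rho|/\rho^\vee$, so that $y^2\le\min\{1,\chi(s)\}$. Let $\hat Q^\circ=\hat Q_-$ if $s\ge1$, and $\hat Q^\circ=\hat Q$ otherwise. From $Q=\rho\hat Q$ we get $\Delta Q=\rho^\vee\Delta\hat Q+\hat Q^\circ\Delta\rho$. Hence

$$|\Delta\hat Q|\le|\Delta Q|/\rho^\vee+\hat Q^\circ y.\tag{4}$$

Consider doses with $\rho_-\ge1/2$. Here $|z|\le2|\Delta\rho|$ and $1/\rho^\vee\le3/(1+\rho^\vee)$. Since $\hat Q+Q\le8$, we also have $\hat Q^\circ\le8/\{1+\min(\rho,\rho_-)\}$. Thus

$$|\Delta\hat Q|\le2|\Delta Q|+\frac{24|\Delta\rho|}{(1+\rho)(1+\rho_-)}.$$

Lemma 1 gives $\mathbb E\sum W_-^2(\Delta\hat Q)^21\{\rho_-\ge1/2\}\le C\,\mathbb EW(1)^2$. By Cauchy–Schwarz and (2), the contribution of these doses obeys (3).

Now consider doses with $\rho_-<1/2$. Whenever $\rho<1/2$ we have $\hat Q\le2d$, so $\hat Q_-\le2w_-$ and $\hat Q^\circ\le2w$. Multiply (4) by $|z|$. The first term becomes $\hat Q_-|r-1|y$. The second becomes $\hat Q_-\chi(s)$ if $s\ge1$, and $\hat Qy^2$ if $s<1$. Since $|r-1|\le\chi(r)+\sqrt{\chi(r)}$, we have $|r-1|y\le2\chi(r)+\chi(s)$. Therefore

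$$|\Delta\hat Q||z|\le4w_-\{\chi(r)+\chi(s)\}+2wy^2.$$

By Lemma 1 applied to $Ww$, these doses contribute at most $C\theta^{-1}\mathbb E\{W(1)w(1)\}$. This proves (3).

*Step 2.* The process $d$ has finite variation and starts at zero, so

$$d(1)^2=2\int d_-\,(\mathrm d\hat Q-\mathrm dQ)+\sum(\Delta d)^2.$$

The integral against $Q$ has mean zero. The process $\hat Q-1$ is the integral of $\hat Q_-(1/\hat\pi-1)$ against $\mu-s\mu^\pi$. Compensation gives $\mathbb E\int d_-\,\mathrm d\hat Q=-\mathbb E\sum d_-\Delta\hat Q\,z$. Applying (3) with $W=w$, we obtain

$$\mathbb E\sum(\Delta d)^2\le C\varepsilon_Q^2/\theta.\tag{5}$$

*Step 3.* At each dose, $\hat Qz=r\hat Q_--\hat Q=(r-1)d_--\Delta d$. Since $|r-1|\le4/\theta$, Lemma 1 gives

$$\mathbb E\sum Ww|r-1|\le\big(2\sqrt{\lambda/\theta}+4/\theta\big)\varepsilon_Q\|W(1)\|_2.$$

Lemma 1 and (5) give

$$\mathbb E\sum W|\Delta d|\le\Big(\mathbb E\sum W^2\Big)^{1/2}\Big(\mathbb E\sum(\Delta d)^2\Big)^{1/2}\le C\sqrt{\frac{\lambda+1/\theta}{\theta}}\ \varepsilon_Q\|W(1)\|_2.$$

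Together with (3), these bounds prove the lemma. ∎

### A.2. Proof of Theorem 1

At a dose write $h^+=h(T,\Delta A(T))$ and $h^0=h(T,0)$. Let $e^+$ and $e^0$ be the corresponding values of $\hat h-h$. Let $W$ be the right-continuous version of $\sup_{v\le t}|\hat H(v)-H(v)|$. Then $|e^+|\le W$, and left-continuity gives $|e^0|\le W_-$.

*Bias.* The process $QV$ is a bounded $\mathbb P$-martingale with mean $\psi$, and $1/\rho$ has integrable variation. Hence

$$\mathbb E\{\hat Q(1)Y\}-\psi=\mathbb E\int QV\,\mathrm d(1/\rho)=-\mathbb E\sum\hat QVz+\mathbb E\int\hat Q_-V_-z\,\mathrm d\mu^\pi.$$

In the sum we may replace $V$ by $h^+$. Indeed, $\hat Q$, $z$ and $Q$ at a dose are predictable functions of its time and size, and the last fact makes the conditional mean $h^+$ the same under $\mathbb P$ and $\mathbb P_{\mathbb G}$. Also,

$$\Xi(\hat H,\hat Q)=\hat Q(1)Y-\int\hat f\,\mathrm d(\mu-\mu^\pi)+\int\hat fz\,\mathrm d\mu^\pi.\tag{6}$$

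Taking expectations and using compensation gives

$$\mathbb E\,\Xi(\hat H,\hat Q)-\psi=\mathbb E\sum(\hat Qe^+-\hat Q_-e^0)z=\mathbb E\sum\{\hat Q(e^+-e^0)+\Delta\hat Q\,e^0\}z.$$

Lemma 2 bounds its absolute value by $C\kappa\varepsilon_H\varepsilon_Q$.

*Second moments.* Let $f$ be $\hat f$ evaluated at the truth. At a dose, $f=Qh^+-Q_-h^0$ is the predictable conditional mean of $\Delta(QV)$. Thus $\mathbb E\sum f^2\le\mathbb E\sum\{\Delta(QV)\}^2\le16$, and $\|\Xi(H,Q)\|_2\le8$. By (6),

$$\Xi(\hat H,\hat Q)-\Xi(H,Q)=d(1)Y-\int(\hat f-f)\,\mathrm d(\mu-\mu^\pi)+\int\hat fz\,\mathrm d\mu^\pi.$$

The first term has $L^2$ norm at most $\varepsilon_Q$. At doses, $|\hat f-f|\le2w+8W$. By Lemma 1, the second term has norm at most $C(\lambda+1/\theta)^{1/2}(\varepsilon_H+\varepsilon_Q)\le C\kappa(\varepsilon_H+\varepsilon_Q)$.

For the third term, take any bounded $\zeta\ge0$, and let $W'$ be the running maximum of $\mathbb E(\zeta\mid\mathscr F_t)$. At doses, $|\hat f|\le2\hat Q+|\Delta\hat Q|$. Predictable projection, Lemma 2 and Doob's inequality give

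$$\mathbb E\Big(\zeta\int|\hat fz|\,\mathrm d\mu^\pi\Big)\le\mathbb E\sum W'_-|\hat fz|\le C\kappa\varepsilon_Q\|\zeta\|_2.$$

By duality, the third term has norm at most $C\kappa\varepsilon_Q$. ∎

### A.3. Proof of Proposition 1

**Step 1: Parameters.** We build a game of $J$ rounds with $m^2$ plays each, and put $K=Jm^2$. The game has one of two types, F or E. Let $x=1/\max(\varepsilon_H,\varepsilon_Q)$.

- If $\lambda=\infty$, use type F with $J=1$ and $m=\lfloor x\rfloor$.
- If $\lambda<\infty$ and $\min(\lambda,x)\le1/\theta$, use type E with $J=\lfloor\min(x,1/\theta)\rfloor$ and $m=1$.
- Otherwise use type F with $J=\lfloor1/\theta\rfloor$ and $m=\lfloor\min(\sqrt{\lambda/J},\,x/J)\rfloor$.

In all cases $J\le1/\theta$ and

$$\min(\kappa,x)/6\le Jm\le x.\tag{7}$$

In type F we also have $K\le\lambda$. Set

$$u=10^{-4}\varepsilon_Q,\quad\eta=Jm\,\varepsilon_Hu,\quad\delta=\frac um,\quad\beta=\frac{\sqrt K\varepsilon_H}8,\quad q=\frac1{16J},\quad g=2\theta q.$$

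These choices satisfy

$$Ju\le10^{-4},\quad\eta\le\min(u,10^{-4}\varepsilon_H),\quad\beta\le\frac18,\quad\beta\delta=\frac\eta{8\sqrt K},\quad\frac{\beta^2\delta}\eta=\frac{\varepsilon_H}{64}.\tag{8}$$

**Step 2: Coins.** A *coin* is a time window together with an event, determined by treatment up to the window's end, that has a fixed $\mathbb G$-probability given treatment before the window. A *fair coin* has probability $1/2$. An *exit coin* has probability $g$, and it *fires* if its event occurs.

For a Poisson regime, the event is that the window contains a dose. We use at most $2J$ exit coins, whose windows have total length at most $4Jg/\lambda=\theta/(2\lambda)\le1/2$. In type F we have $\lambda\ge K\ge1$, and adding $K$ fair coins brings the total to at most $1/8+\log2<1$.

For a diffuse regime we use only fair coins, and any window will do. Map the path into $[0,1]$ by a Borel injection and compare the image with its conditional median.

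The windows thus fit in $(0,1)$ with gaps between them. The process $L$ is updated only at fixed times inside the gaps and at time 1. In the gaps, treatment follows $\mathbb G$ given its own past. To *toss* a coin with a specified probability, first decide with that probability whether its event occurs. Then draw the path in the window from $\mathbb G$, conditional on the result and on earlier treatment. An exit coin *with tilt $b$* is tossed with firing probability $1-(1-q)b$.

**Step 3: The game.** Call the treatment and the signs $N_k$ defined below *visible*. Let $\mathbb M$ be the law of the game when every toss is untilted, meaning probability $1/2$ for fair coins and $q$ for exit coins. Let $R$ be the running product of the likelihood ratios of the actual tosses to the untilted ones. The game also tracks a visible statistic $\Gamma$. Initially $R=\Gamma=1$. Play $k$ has three stages.

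1. Draw an independent fair sign $U_k$.

2. In type F, let $\alpha_k$ indicate that all earlier partial sums of the $\xi_i$ in the current round lie in $(-m,m)$. Toss a fair coin so that its result $S_k\in\{-1,1\}$ has conditional mean $\delta\alpha_kU_k$, and set $\xi_k=U_kS_k$. In type E, set $\alpha_k=1$ and $\xi_k=U_k$, and toss an exit coin with tilt $1+\delta U_k$. In both types, unless an exit coin fires, $R$ is multiplied by $1+\delta\alpha_k\xi_k$.

3. Draw a sign $N_k$ with conditional mean $\beta\xi_k$, and add $\beta\delta a_kN_k$ to $\Gamma$. Here $a_k=\mathbb E_{\mathbb M}(R\alpha_k\mid\text{visible past})$, with $R$ and the past taken just before play $k$.

Between successive rounds, toss an exit coin with tilt $\Gamma/R$. If it does not fire, $R$ is reset to $\Gamma$.

The game ends after the last play, when an exit coin fires, or when $|\Gamma-1|\ge\eta/2$. Afterwards treatment follows $\mathbb G$, the remaining $U_k$ are still drawn, and the remaining $N_k$ are zero. The definition is recursive, since $a_k$ uses the law of the game only before play $k$. The outcome is

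$$Y=\{\Gamma(1)-1\}/\eta.$$

We check by induction that all probabilities are valid and that

$$|\Gamma-1|\le\eta,\qquad|R-1|\le4u\ \text{ before any firing},\qquad|R-1|\le7u/q\ \text{ afterwards}.\tag{9}$$

These bounds imply $R\in[1/2,5/4]$, so $0\le a_k\le5/4$. Each increment of $\Gamma$ is then smaller than $\eta/4$, and the stopping rule preserves the first bound. Within a round, $R$ equals the value of $\Gamma$ at the start of the round times $\prod(1+\delta\alpha_i\xi_i)$. As $|\sum\alpha_i\xi_i|\le m$, the logarithm of this product is at most $\delta m+\delta^2m^2\le2u$ in absolute value. This gives the second bound. Every tilt therefore has $|b-1|\le6u$. A firing multiplies $R$ by $1-(1-q)(b-1)/q$, which is within $6u/q<0.01$ of one. This gives validity and the third bound. In particular $|Y|\le1$.

Next we show that, after every stage,

$$\mathbb E_{\mathbb M}(R\mid\text{visible past})=\Gamma.\tag{10}$$

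Under $\mathbb M$, a toss carries no information about the $U_i$ beyond the visible past. In stage 2, for either result, the multiplier of $R$ averages to one over the fresh sign $U_k$. At a reset, the new value of $R$ is $\Gamma$ or $\{R-(1-q)\Gamma\}/q$, and both have conditional mean $\Gamma$. In stage 3, the pair $(\xi_k,N_k)$ is independent of the earlier $U_i$ and of the visible past, including the latest toss. Moreover $\mathbb E_{\mathbb M}(\xi_k\mid N_k)=\beta N_k$. The conditional mean of $R$ therefore increases by $\beta\delta a_kN_k$, which proves (10).

The actual game has density $R(1)$ with respect to $\mathbb M$. By (10), its visible part has density $\Gamma(1)$. Since $\Gamma$ changes only in stage 3, the visible part can equally be generated by untilted tosses and by signs $N_k$ with conditional mean $\beta\delta a_k/\Gamma$.

**Step 4: The observed laws.** In stage 1 of play $k$, let $L$ record an independent uniform vector $X_k\in\{-1,1\}^D$, also after the game has ended. In stage 3 it records $N_k$. At time 1 it records $Y$ and $U=(U_1,\dots,U_K)$.

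Under $\mathbb P_j$ with $j\ge1$, run the game with $U_k=X_{k,j}$. Under $\mathbb P_0$, generate the visible part in the second way just described, independently of the $X_k$. Then draw $U$ at time 1 from its conditional law in the game given the visible part. Hiding a confounder in a high-dimensional covariate in this way is in the spirit of Robins and Ritov (1997).

The visible part and $U$ have the same joint law in all these models. Hence

$$\mathrm d\mathbb P_j^n/\mathrm d\mathbb P_0^n=2^{Kn}\,1\{X_{k,j}=U_k\text{ for all }k\text{ and all }n\text{ subjects}\}.$$

Under $\mathbb P_0^n$ these $D$ ratios are independent, with mean one and variance at most $2^{Kn}$. Property 3 follows by Cauchy–Schwarz.

Take a partition whose mesh is below the smallest distance between a window and an update time. A cell containing an update lies in a gap. There, treatment ignores $L$, and the update ignores the treatment in that cell. On every other cell $L$ is constant. Consequently $\mathbb P_{\Delta,\mathbb G}$ is exactly the law obtained by drawing treatment from $\mathbb G$ and keeping the update rules. This proves intervenability.

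Generate each update from its own independent noise variable, and define $Y_{\bar a}$ by running the updates along $\bar a$. Consistency holds, and the preceding paragraph gives $\psi=\int\mathbb E(Y_{\bar a})\mathbb G(\mathrm d\bar a)$. On any interval shorter than the distance above, treatment is independent of all the noise variables given the observed past. So the discrepancy in the continuous-time randomization assumption of Ying (2024) is zero on short intervals. With the positivity shown next, this proves property 4.

**Step 5: The IPW processes.** Let $Z$ be the running likelihood ratio of untilted tosses to $\mathbb G$. A fair coin contributes $1$. An exit coin contributes $(1-q)/(1-g)\in[1-q,1]$ if it does not fire, and $q/g=1/(2\theta)$ if it does. Thus $Z\in[7/8,1]$ before a firing, and $Z\in[7/(16\theta),1/(2\theta)]$ afterwards.

Between windows, $1/Q_0=Z$ and $1/Q_j=RZ$ for $j\ge1$. Inside a window, each reciprocal is the $\mathbb G$-conditional mean of its value at the window's end. All weights therefore lie in $[\theta,4]$. For a Poisson regime, a toss only replaces the hazard of the first dose in its window by another positive predictable hazard, so Assumption 2 holds.

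By (9), after a firing,

$$|Q_j-Q_0|=\frac{|R-1|}{RZ}\le512J\theta u\le512u.$$

At any time before a firing, the conditional $\mathbb G$-probability that the current window produces one is at most $g$. Therefore

$$|1/Q_j-1/Q_0|\le4u+g\cdot\frac qg\cdot\frac{7u}q=11u,$$

and $|Q_j-Q_0|\le176u$. In both cases the error is at most $\varepsilon_Q$.

**Step 6: The g-computation processes.** Write $\mathbb P^*$ and $\mathbb E^*$ for the target law of $\mathbb P_j$, $j\ge1$, and its expectation. On the variables of the game, $\mathbb P^*$ has the visible density $1/Z(1)$ with respect to $\mathbb M$. Under $\mathbb P^*$, $N_k$ has mean zero given everything before play $k$. It also has mean zero given the visible past just before it is drawn. So $\Gamma$ is a martingale in the visible filtration, and $\psi(\mathbb P_j)=0$.

Between plays, $V_j=(\Gamma-1)/\eta$. During play $k$, the conditional mean of $N_k$ given the full past is at most $\beta$ in absolute value. Hence

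$$|V_j(t)-\{\Gamma(t)-1\}/\eta|\le2\beta^2\delta/\eta.$$

On visible paths, the target law of $\mathbb P_0$ has density $\Gamma(1)$ with respect to $\mathbb P^*$. Bayes' formula and (9) give

$$V_0(t)-\frac{\Gamma(t)-1}\eta=\frac{\operatorname{Var}^*\{\Gamma(1)\mid\text{visible past at }t\}}{\eta\,\Gamma(t)}\in[0,2\eta].\tag{11}$$

The same computations apply to $H_j$ and $H_0$, with $\Gamma(t-)$ in place of $\Gamma(t)$. By (8),

$$\sup_t|H_j-H_0|\le\varepsilon_H/32+2\eta\le\varepsilon_H.$$

The pair $(H_0,Q_0)$ is a function of the visible history and meets Definition 1. Property 1 follows.

**Step 7: Separation.** Let $I_k$ indicate that the game reaches stage 3 of play $k$. By (11) at $t=0$, orthogonality of martingale increments, and (8),

$$\psi(\mathbb P_0)=\frac{\mathbb E^*\{\Gamma(1)-1\}^2}\eta=\frac\eta{64K}\sum_{k=1}^K\mathbb E^*(a_k^2I_k).\tag{12}$$

Since $a_k\le5/4$, Chebyshev's inequality bounds the $\mathbb P^*$-probability of reaching $|\Gamma-1|\ge\eta/2$ by $25/256$. The probability of any firing is at most $2Jg\le1/16$.

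Extend the $\xi_k$ beyond the end of the game by independent fair signs. They are then independent fair signs under $\mathbb P^*$. If $k$ is the $i$th play of its round, Kolmogorov's inequality gives $\mathbb P^*(\alpha_k=0)\le(i-1)/m^2$. For at least half of all plays, therefore,

$$\mathbb P^*(\alpha_k=1,\ I_k=1)\ge1-\frac12-\frac{25}{256}-\frac1{16}>\frac13.$$

The laws $\mathbb M$ and $\mathbb P^*$ give the earlier $U_i$ the same conditional law given the visible past. As $R\ge1/2$, we have $a_k\ge\frac12\mathbb P^*(\alpha_k=1\mid\text{visible past})$. In type F, $I_k$ is determined by that past, and in type E, $\alpha_k=1$. In either case $\mathbb E^*(a_kI_k)\ge1/6$ for these plays. Jensen's inequality and (12) yield $\psi(\mathbb P_0)\ge\eta/4608$. Finally, by (7),

$$\eta\ge c\min(\kappa,x)\,\varepsilon_H\varepsilon_Q=c\min\{\kappa\varepsilon_H\varepsilon_Q,\ \varepsilon_H,\ \varepsilon_Q\}.$$

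This is property 2. ∎

### A.4. Proof of Theorem 2

The risk is nonincreasing in $p$. It suffices to prove the upper bound for $p=2$ and the lower bound for $p=\infty$.

By (1), the sample means of $\hat H(0)$ and $\hat Q(1)Y$ have risks at most $\varepsilon_H+n^{-1/2}$ and $\varepsilon_Q+4n^{-1/2}$. This proves the upper bound unless $\kappa\varepsilon_H\varepsilon_Q<\min(\varepsilon_H,\varepsilon_Q)$. In that case the regime is Poisson and $\kappa(\varepsilon_H+\varepsilon_Q)\le2$. By Theorem 1, $\|\Xi(\hat H,\hat Q)\|_2\le C$, and its sample mean has risk at most $C(\kappa\varepsilon_H\varepsilon_Q+n^{-1/2})$.

For the lower bound, use Proposition 1 with $D=2^{Kn+4}$. The total variation distance is at most $1/8$. By Le Cam's two-point argument, every estimator has risk at least $\frac7{16}\psi(\mathbb P_0)$ under one of the laws.

For the term $n^{-1/2}$, let $A\sim\mathbb G$ be independent of $L$, and let $L(t)=Y$ be a constant random sign with mean $\pm1/(4\sqrt n)$. The pilot $(\hat H,\hat Q)=(Y,1)$ is exact under both laws, and the two-point argument gives risk at least $cn^{-1/2}$. The larger of the two lower bounds is at least half their sum. ∎

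### A.5. Proof of Theorem 3

For each integer $\ell\ge1$, take the family of Section A.3 with $\varepsilon_H=\varepsilon_Q=\ell^{-\gamma}$. Let $K_\ell$ be its number of plays, and take $D_\ell=2^{K_\ell\ell+4}$. Record $\ell$ in $L(0)$, and let $\mathcal M$ be the union of these families. There are no exit coins, so $Z=1$, and (9) gives $|Q-1|\le0.001$.

If $n<2\ell$, select the law $\mathbb P_0$ of family $\ell$. Its processes have errors at most $\ell^{-\gamma}\le2n^{-\gamma}$. If $n\ge2\ell$, select $\mathbb P_j$ for the first column $j$ that matches $U$ in all subjects, or $\mathbb P_0$ if there is none. The true column always matches, and any other column matches with probability $2^{-K_\ell n}$. The selection is thus wrong with probability at most

$$D_\ell2^{-K_\ell n}\le16\cdot2^{-n/2}.$$

Reporting the processes of the selected law proves part 1.

In this model $H(0)=\psi$ and $|\psi|\le1$. Reporting $\psi$ for the selected law therefore has risk at most $2n^{-\gamma}+32\cdot2^{-n/2}\le Cn^{-\gamma}$. The lower bound follows from the testing argument of Section A.4, applied to the family $\ell=n$. ∎
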